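# Compositional Approximately Bisimilar Abstractions: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belamfedel Alaoui, Saharsh, Jagtap and Saoud state that, under a gain inequality, approximate bisimilarity with precision $\varepsilon$ between incrementally stable subsystems and their abstractions gives precision $2\varepsilon$ between the interconnections. We show that this statement is false, already for two scalar linear subsystems. We then give a short direct proof of a corrected theorem for subsystems whose dynamics are defined for all inputs. It gives precision $2\varepsilon$ under a stronger gain inequality. Under the original inequality it gives precision $3\varepsilon$, provided that the state and internal input sets are convex and the latter contain the neighbouring outputs. For exactly composed concrete systems, both corrections are sharp. The alternating version of the statement fails even for arbitrarily small gains, and we prove a replacement under stronger hypotheses on the local relations and the gains.

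**Keywords:** Symbolic control, Approximate composition, Approximate bisimulation, Incremental stability

## 1. Introduction

Symbolic methods verify or control a dynamical system through a simpler model, called an abstraction. Approximate (alternating) bisimulation relations transfer conclusions between the two with a known error, see Girard and Pappas (2007), Pola et al. (2008) and Tabuada (2009). For a large network, one would like to abstract the components separately and then connect the abstractions.

Tazaki and Imura (2008) obtained bisimilar abstractions in this way for linear subsystems. Pola et al. (2014) treated incrementally stable nonlinear subsystems under small-gain conditions, and Mallik et al. (2016) introduced disturbance bisimulation for a similar purpose. Saoud et al. (2021) introduced approximate composition, in which an internal input only has to be close to the outputs that feed it, and showed that it preserves approximate simulation.

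The main result of Belamfedel Alaoui et al. (2022), their Theorem 10 and its alternating analogue Theorem 11, extends this to bisimulation. Its proof introduces an auxiliary network and combines a theorem comparing two compositions, two propositions on simulation relations, and results of Saoud et al. (2021). The stochastic extension by Saharsh et al. (2026) also passes through a comparison of two compositions. Theorem numbers below refer to the arXiv versions, and we make no claim about the stochastic results.

However, **Theorems 10 and 11 are false as stated, so they cannot be proved at their stated strength.** This paper gives counterexamples and proves corrected statements for subsystems whose dynamics are defined for all inputs.

The main result is Theorem 3. Its proof consists of a triangle inequality for the internal inputs in each direction and one use of incremental stability. It needs no auxiliary network, no comparison theorem and no earlier result. Corollary 4 shows that, in the convex case described in the abstract, Theorem 10 becomes true after changing any one of three things: the gain inequality, the precision, or the composition parameter of the concrete network. The first repair is also available without convexity. Theorem 6 treats alternating relations under stronger hypotheses. Section 5 contains the counterexamples and the proofs of sharpness.

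## 2. Preliminaries and problem statement

**Notations:** Every pseudometric is written $\mathbf d$, and products carry the maximum pseudometric. The classes $\mathcal K$ and $\mathcal{KL}$ of comparison functions are the usual ones. External inputs are written $u$, and internal inputs $v$ or $w$.

### 2.1 Transition system

**Definition 1.** A transition system $S=(X,X^0,U,W,\Delta,Y,H)$ has states $X$, initial states $X^0\subseteq X$, external inputs $U$, internal inputs $W$, successor sets $\Delta(x,u,w)\subseteq X$ and an output map $H:X\to Y$. An input $(u,w)$ is *admissible* at $x$ if $\Delta(x,u,w)\neq\emptyset$.

When two systems are compared, their outputs lie in a common pseudometric space, and likewise their external inputs and their internal inputs. Two inputs are *$\mu$-close* if their external parts, and their internal parts when present, are at distance at most $\mu$.

### 2.2 Approximate (alternating) bisimulation relations

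**Definition 2.** Let $\mathcal R\subseteq X_a\times X_b$ relate each initial state of $S_a$ to some initial state of $S_b$, and suppose that $\mathbf d(H_a(x_a),H_b(x_b))\le\varepsilon$ for all $(x_a,x_b)\in\mathcal R$.

- $\mathcal R$ is an *$(\varepsilon,\mu)$-simulation* from $S_a$ to $S_b$ if, for $(x_a,x_b)\in\mathcal R$, each transition from $x_a$ is matched by a transition from $x_b$ with a $\mu$-close input and a related endpoint. We write $S_a\preccurlyeq^{\varepsilon,\mu}S_b$.
- $\mathcal R$ is an *alternating $(\varepsilon,\mu)$-simulation* from $S_a$ to $S_b$ if, for $(x_a,x_b)\in\mathcal R$, each input admissible at $x_a$ has a $\mu$-close input admissible at $x_b$ such that every resulting successor of $x_b$ is related to some resulting successor of $x_a$. We write $S_a\preccurlyeq_{\mathcal A}^{\varepsilon,\mu}S_b$.

As in Belamfedel Alaoui et al. (2022), bisimilarity $\approx^{\varepsilon,\mu}$ and alternating bisimilarity $\approx_{\mathcal A}^{\varepsilon,\mu}$ mean that such relations exist in both directions. The two relations may differ. The problem is to pass these properties from subsystems to their interconnection.

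## 3. Incremental input-to-state stability for transition systems

We call $S$ a *control system* if $Y=X$, $H$ is the identity, and $\Delta(x,u,w)=\{f(x,u,w)\}$ for a map $f:X\times U\times W\to X$. The next notion is a discrete-time form of the one in Angeli (2002).

**Definition 3.** A control system is *$\delta$-ISS* with gains $\beta\in\mathcal{KL}$ and $\gamma^{int},\gamma^{ext}\in\mathcal K$ if any two trajectories $z(\cdot)$ and $x(\cdot)$, driven by $(\tilde u(\cdot),v(\cdot))$ and $(u(\cdot),w(\cdot))$, satisfy

$$
\begin{aligned}
\mathbf d(z(k),x(k))\le{}&\beta\big(\mathbf d(z(0),x(0)),k\big)+\gamma^{int}\Big(\max_{j<k}\mathbf d(v(j),w(j))\Big)\\
&+\gamma^{ext}\Big(\max_{j<k}\mathbf d(\tilde u(j),u(j))\Big)
\end{aligned}
$$

for all $k\ge0$, where empty maxima are zero.

We need only the case $k=1$:

$$
\mathbf d\big(f(z,\tilde u,v),f(x,u,w)\big)\le\beta(\mathbf d(z,x),1)+\gamma^{int}(\mathbf d(v,w))+\gamma^{ext}(\mathbf d(\tilde u,u)).\tag{1}
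$$

## 4. Compositional bisimilar abstractions for interconnected systems

### 4.1 Interconnected system

Let $I=\{1,\dots,N\}$, and let $\mathcal N(i)\subseteq I$ be the set of components that feed component $i$. For $x=(x_1,\dots,x_N)$, put

$$y_i(x)=(H_j(x_j))_{j\in\mathcal N(i)}.$$

These tuples lie in the same pseudometric space as $W_i$, and the distance between two of them is the maximum of the componentwise distances.

**Definition 4** (Saoud et al., 2021). Let $M=(\delta_1,\dots,\delta_N)$ with $\delta_i\ge0$. The states, initial states, external inputs and outputs of the *$M$-approximate composition* $S_M$ are the products of those of the $S_i$. It has no internal input. We have $x'\in\Delta_M(x,u)$ if and only if, for every $i$, some $w_i\in W_i$ satisfies

$$\mathbf d(w_i,y_i(x))\le\delta_i\quad\text{and}\quad x_i'\in\Delta_i(x_i,u_i,w_i).$$

The family $\{S_i\}$ is *$M$-compatible* if, for all $x$ and $i$, some $w_i\in W_i$ lies within $\delta_i$ of $y_i(x)$. The composition is *exact* if $M=0$.

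Hats denote the corresponding objects for the abstractions $\hat S_i$, which are arbitrary transition systems. Fix $\varepsilon_i,\mu_i>0$ and set

$$\varepsilon=\max_i\varepsilon_i,\qquad\mu=\max_i\mu_i,\qquad\hat\delta_i=\delta_i+\varepsilon+\mu_i,\qquad\hat M=(\hat\delta_1,\dots,\hat\delta_N).$$

**Assumption 1.** Each $S_i$ is a $\delta$-ISS control system with map $f_i$ and gains $\beta_i,\gamma_i^{int},\gamma_i^{ext}$. The family $\{S_i\}$ is $M$-compatible, and $\{\hat S_i\}$ is $\hat M$-compatible.

This assumption requires $f_i$ to be defined everywhere. The original proof uses this tacitly, and Example 5 shows that it cannot be omitted.

We speak of the *convex case* when, for every $i$, the sets $X_i$ and $W_i$ are convex subsets of normed spaces, with the norm distances, and $\prod_{j\in\mathcal N(i)}X_j\subseteq W_i$. Put

$$\sigma_i=0\ \text{ in the convex case},\qquad\sigma_i=2\delta_i\ \text{ otherwise}.$$

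In particular, $\sigma_i=0$ for every exact composition.

In this setting, Theorems 10 and 11 of Belamfedel Alaoui et al. (2022) assert the following.

**Claim 2 (false, see Example 1).** Suppose that

$$\beta_i(\varepsilon,1)+\gamma_i^{int}(2\varepsilon+\mu_i)\le\varepsilon\qquad\text{for all }i.\tag{2}$$

If $S_i\approx^{\varepsilon_i,\mu_i}\hat S_i$ for all $i$, then $S_M\approx^{2\varepsilon,\mu}\hat S_{\hat M}$. The same holds with $\approx_{\mathcal A}$ in both places.

### 4.2 Approximate bisimilar composition

**Theorem 3.** Let Assumption 1 hold, and let $S_i\approx^{\varepsilon_i,\mu_i}\hat S_i$ for all $i$. If $\rho>0$ satisfies

$$\beta_i(\rho,1)+\gamma_i^{int}(\rho+2\varepsilon+2\mu_i+\sigma_i)\le\rho\qquad\text{for all }i,\tag{3}$$

then $S_M\approx^{\varepsilon+\rho,\mu}\hat S_{\hat M}$.

**Proof.** Let $\mathcal P_i$ be the local simulation from $S_i$ to $\hat S_i$, and $\mathcal Q_i$ the one from $\hat S_i$ to $S_i$.

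*Step 1: from $S_M$ to $\hat S_{\hat M}$.* Let $\mathcal P$ relate $x$ to $\hat x$ when $(x_i,\hat x_i)\in\mathcal P_i$ for all $i$. It inherits the condition on initial states, and related outputs are within $\varepsilon$.

Take a transition of $S_M$ from $x$, with inputs $(u_i,w_i)$. Each $\mathcal P_i$ matches its $i$th component using a $\mu_i$-close input $(\hat u_i,\hat w_i)$. Passing through $w_i$ and $y_i(x)$ gives

$$\mathbf d(\hat w_i,\hat y_i(\hat x))\le\mu_i+\delta_i+\varepsilon=\hat\delta_i.$$

Hence the matching transitions form a transition of $\hat S_{\hat M}$.

*Step 2: from $\hat S_{\hat M}$ to $S_M$.* Enlarge the local relations by $\rho$:

$$\mathcal R=\{(\hat x,x):\ \forall i\ \exists z_i\in X_i,\ (\hat x_i,z_i)\in\mathcal Q_i\text{ and }\mathbf d(z_i,x_i)\le\rho\}.\tag{4}$$

The condition on initial states holds with $z=x$, and related outputs are within $\varepsilon+\rho$.

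Let $(\hat x,x)\in\mathcal R$ with witness $z$, and take a transition from $\hat x$ to $\hat x'$ with inputs $(\hat u_i,\hat w_i)$. Each $\mathcal Q_i$ gives a $\mu_i$-close input $(u_i,v_i)$ such that $z_i'=f_i(z_i,u_i,v_i)$ satisfies $(\hat x_i',z_i')\in\mathcal Q_i$. Put $r_i=\rho+2\varepsilon+2\mu_i$. Passing through $\hat w_i$ and $\hat y_i(\hat x)$ gives

$$\mathbf d(v_i,y_i(x))\le\mu_i+\hat\delta_i+(\varepsilon+\rho)=\delta_i+r_i.\tag{5}$$

Choose $w_i\in W_i$ within $\delta_i$ of $y_i(x)$ and within $r_i+\sigma_i$ of $v_i$. In the convex case, take the point that divides the segment from $y_i(x)$ to $v_i$ in the ratio $\delta_i:r_i$. Otherwise, any input supplied by compatibility will do.

Then $x_i'=f_i(x_i,u_i,w_i)$ defines a transition of $S_M$, and (1) and (3) give

$$\mathbf d(z_i',x_i')\le\beta_i(\rho,1)+\gamma_i^{int}(r_i+\sigma_i)\le\rho.$$

Thus $(\hat x',x')\in\mathcal R$. $\square$

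The non-alternating part of Claim 2 can now be repaired in three ways.

**Corollary 4.** Let Assumption 1 hold, and let $S_i\approx^{\varepsilon_i,\mu_i}\hat S_i$ for all $i$.

- (a) If $\beta_i(\varepsilon,1)+\gamma_i^{int}(3\varepsilon+2\mu_i+\sigma_i)\le\varepsilon$ for all $i$, then $S_M\approx^{2\varepsilon,\mu}\hat S_{\hat M}$.
- (b) In the convex case, (2) implies $S_M\approx^{3\varepsilon,\mu}\hat S_{\hat M}$.
- (c) In the convex case, (2) implies $S_{\hat M}\approx^{2\varepsilon,\mu}\hat S_{\hat M}$.

**Proof.** (a) Take $\rho=\varepsilon$.

(b) Given two trajectories of $S_i$, compare both with a third. It starts at the midpoint of their initial states, and is driven by the mean of their internal inputs and by the external input of the first. This shows that $S_i$ is also $\delta$-ISS with gains $2\beta_i(r/2,k)$, $2\gamma_i^{int}(r/2)$ and $\gamma_i^{ext}$. For these gains and $\rho=2\varepsilon$, inequality (3) is (2) multiplied by two.

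(c) In Step 2 with $\rho=\varepsilon$, the bound (5) equals $\hat\delta_i+(2\varepsilon+\mu_i)$. The segment therefore contains a point $w_i$ within $\hat\delta_i$ of $y_i(x)$ and within $2\varepsilon+\mu_i$ of $v_i$. This defines a transition of $S_{\hat M}$, and (2) completes that step.

Conversely, relate $x$ to $\hat x$ when some $z$ satisfies $\mathbf d(x,z)\le\varepsilon$ and $(z,\hat x)\in\mathcal P$. The initial and output conditions hold as before. A transition of $S_{\hat M}$ from $x$ to $x'$ with inputs $(u_i,w_i)$ has $\mathbf d(w_i,y_i(z))\le\delta_i+(2\varepsilon+\mu_i)$. Choose $v_i$ on the segment from $y_i(z)$ to $w_i$, within $\delta_i$ of the first point and within $2\varepsilon+\mu_i$ of the second. Then $z_i'=f_i(z_i,u_i,v_i)$ defines a transition of $S_M$, which Step 1 matches. Finally, $\mathbf d(x',z')\le\varepsilon$ by (1) and (2). $\square$

**Remark 5.** Step 1 is the argument of Saoud et al. (2021, Theorem 4.2), written out in full. Using incremental stability to keep two states within a fixed distance is standard, see Pola et al. (2008). Using it to absorb composition errors is the idea of Belamfedel Alaoui et al. (2022), and for $\rho=\varepsilon$ the relation (4) is the composite of two relations from their proof.

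The simplification is to check (4) directly, so that the witnesses $z_i$ never have to form a network. The auxiliary network is also where the original proof goes wrong. Its last step compares $S_{\bar M}$, where $\bar M=(\delta_i+2\varepsilon+2\mu_i)_{i\in I}$, with $S_{\hat M}$, but draws a conclusion about $S_M$.

### 4.3 Approximate alternating bisimilar composition

A local alternating simulation may choose the internal input of its reply. In a composition, this input belongs to the nondeterminism and cannot be chosen. For this reason, smaller gains alone do not repair the alternating part of Claim 2 (Example 3). The relation (4) still gives the following result.

**Theorem 6.** Let Assumption 1 hold, and let $\rho>0$.

- (a) Suppose that, for all $i$, $\hat S_i\preccurlyeq_{\mathcal A}^{\varepsilon_i,\mu_i}S_i$ and
$$\beta_i(\rho,1)+\gamma_i^{int}(\rho+2\hat\delta_i)\le\rho.$$
Then $\hat S_{\hat M}\preccurlyeq_{\mathcal A}^{\varepsilon+\rho,\mu}S_M$.
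- (b) Suppose that, for all $i$, there is an $(\varepsilon_i,\mu_i)$-simulation $\mathcal Q_i$ from $\hat S_i$ to $S_i$ whose inverse is an $(\varepsilon_i,\mu_i)$-simulation from $S_i$ to $\hat S_i$, and that
$$\beta_i(\rho,1)+\gamma_i^{int}(\rho+2\hat\delta_i)+\gamma_i^{ext}(2\mu_i)\le\rho.\tag{6}$$
Then $S_M\approx_{\mathcal A}^{\varepsilon+\rho,\mu}\hat S_{\hat M}$.

**Proof.** (a) Define $\mathcal R$ by (4), using the local alternating simulations $\mathcal Q_i$. The initial and output conditions hold as before.

Let $(\hat x,x)\in\mathcal R$ with witness $z$, and let $\hat u$ be admissible at $\hat x$, with internal inputs $\hat w_i$. Each $\mathcal Q_i$ gives a $\mu_i$-close input $(u_i,v_i)$ and a state $\hat x_i'\in\hat\Delta_i(\hat x_i,\hat u_i,\hat w_i)$ related to $z_i'=f_i(z_i,u_i,v_i)$. The input $u$ is admissible at $x$ by compatibility.

Estimate (5) still holds, so every $w_i$ within $\delta_i$ of $y_i(x)$ is within $r_i+2\delta_i=\rho+2\hat\delta_i$ of $v_i$. By (1), every $x'\in\Delta_M(x,u)$ satisfies $\mathbf d(z_i',x_i')\le\rho$ for all $i$. Hence $(\hat x',x')\in\mathcal R$.

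(b) Since $S_i$ is deterministic, $\mathcal Q_i$ is also an alternating simulation, and (a) gives one direction. For the other, use $\mathcal R^{-1}$, whose condition on initial states comes from the $\mathcal Q_i^{-1}$.

Let $(\hat x,x)\in\mathcal R$ with witness $z$, and let $u$ be given. Apply Step 1, with $\mathcal P_i=\mathcal Q_i^{-1}$, to any transition of $S_M$ from $z$ under $u$. This gives an input $\hat u$ admissible at $\hat x$ with $\mathbf d(u_i,\hat u_i)\le\mu_i$.

Now take any $\hat x'\in\hat\Delta_{\hat M}(\hat x,\hat u)$. As in Step 2, $\mathcal Q_i$ relates $\hat x_i'$ to some $z_i'=f_i(z_i,\tilde u_i,v_i)$, where $\mathbf d(\tilde u_i,\hat u_i)\le\mu_i$ and (5) holds. In particular $\mathbf d(\tilde u_i,u_i)\le2\mu_i$. Pick any $x'\in\Delta_M(x,u)$. Then (1) and (6) give $\mathbf d(z_i',x_i')\le\rho$ for all $i$, so $(\hat x',x')\in\mathcal R$. $\square$

**Remark 7.** When $\hat S_i$ is deterministic, the hypothesis on $\mathcal Q_i$ in (b) says exactly that a single relation is an alternating simulation in both directions. The direction in (a) is stated without a gain condition in Saoud et al. (2021, Theorem 4.1). We do not use that statement, and Example 6 shows that some further condition is needed.

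## 5. Case study: a loop of two components

### 5.1 Model description

Each example has two identical scalar components, with $\mathcal N(1)=\{2\}$ and $\mathcal N(2)=\{1\}$. Outputs equal states, and we omit component indices where possible. Unless stated otherwise:

- all state sets and internal input sets are $\mathbb R$;
- every state is initial;
- there is a single external input, which we omit;
- $\delta=0$.

With a single external input and Assumption 1, each of $\hat S_{\hat M}\preccurlyeq^{\eta,\mu}S_M$ and $S_M\preccurlyeq_{\mathcal A}^{\eta,\mu}\hat S_{\hat M}$ implies the following, by induction on time:

$(*)$ There are initial states $x,\hat x$ such that every trajectory from $\hat x$ stays within $\eta$ of some trajectory from $x$.

So if $(*)$ fails, both kinds of bisimilarity fail at precision $\eta$.

The *shifted copy* of a component is obtained by the change of variables $\hat x=x+\varepsilon$, $\hat w=w-\mu$. The relation $\hat x=x+\varepsilon$ is then an $(\varepsilon,\mu)$-simulation in both directions. It is also alternating in both directions, since both components are deterministic.

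### 5.2 Failure of Claim 2 and sharpness

**Example 1.** Let $0<c<1$, and take the following component and its shifted copy:

$$x'=cw,\qquad\hat x'=c(\hat w+\mu)+\varepsilon.$$

This is the convex case. Assumption 1 holds with $\gamma^{int}(r)=cr$ and $\beta(r,k)=b^kr$, for any $b\in(0,1)$.

The concrete network is $x_i'=cx_{3-i}$, so all its trajectories tend to $0$. The abstract network may always use $\hat w_i=\hat x_{3-i}+\varepsilon+\mu$, which gives

$$\hat x_i'=c\hat x_{3-i}+c(\varepsilon+2\mu)+\varepsilon.$$

From any initial state, both coordinates then tend to

$$e=\frac{\varepsilon+c(\varepsilon+2\mu)}{1-c}.$$

Hence $(*)$ fails for every $\eta<e$. This has three consequences.

1. *Both parts of Claim 2 are false.* Take $\varepsilon=\mu=1$ and $b=c=\frac14$. Condition (2) reads $\frac14+\frac34\le1$, whereas $e=\frac73>2\varepsilon$.

2. *The argument of $\gamma_i^{int}$ in (3) cannot be lowered when $M=0$.* Indeed, $e\le\varepsilon+\rho$ is equivalent to $c(\rho+2\varepsilon+2\mu)\le\rho$. Given $0\le t<\rho+2\varepsilon+2\mu$, take $c$ slightly above $\rho/(\rho+2\varepsilon+2\mu)$ and $b$ small. Then $b\rho+ct\le\rho$, but $e>\varepsilon+\rho$. The case $\rho=\varepsilon$ gives sharpness of Corollary 4(a).

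3. *The precision $3\varepsilon$ in Corollary 4(b) cannot be lowered.* For every $c<\varepsilon/(2\varepsilon+\mu)$, condition (2) holds with $b$ small. As $c$ increases to this bound, $e$ tends to $3\varepsilon$.

### 5.3 The remaining hypotheses

**Example 2 (convexity and the term $\sigma_i$).** Let $\delta\ge0$ and $L=2\hat\delta$. Take $X=L\mathbb Z$, $W=L\mathbb Z-\delta$ and $x'=w+\delta$, together with the shifted copy. Distinct internal inputs differ by at least $L$. Hence Assumption 1 holds with $\beta(r,k)=b^kr$ and $\gamma^{int}(r)=L(r/L)^p$, for any $b\in(0,1)$ and $p\ge1$.

The concrete network must use $w_i=x_{3-i}-\delta$, so it only swaps its coordinates. The abstract network may use $\hat w_i=\hat x_{3-i}+\hat\delta$, which gives $\hat x_i'=\hat x_{3-i}+L$. Thus $(*)$ fails for every $\eta$.

On the other hand, $\gamma^{int}(t)\to0$ as $p\to\infty$ for each $t<L$. So without convexity, (2) guarantees no finite precision, even for $M=0$. Moreover, $\sigma_i=2\delta_i$ cannot be replaced in (3) by $\kappa\delta_i$ with $0\le\kappa<2$, because $\rho+2\varepsilon+2\mu+\kappa\delta<L$ for large $\delta$.

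**Example 3 (local alternating bisimilarity is insufficient).** Let $X=\{0\}$, so that $S_i$ is $\delta$-ISS with any gains. Let $\hat X^0=\{0\}$, and let the abstract successor set be $\{0\}$ for $\hat w\ne0$ and $\mathbb R$ for $\hat w=0$.

The relation $\{(0,0)\}$ is an alternating $(\varepsilon,\mu)$-simulation in both directions: $0$ is always an abstract successor, and each $w$ has a nonzero $\mu$-close reply. Yet every point of $\mathbb R^2$ is a successor of the initial state of $\hat S_{\hat M}$. Thus $(*)$ fails for every $\eta$.

**Example 4 (the external gain in (6)).** Let $U=\hat U=\mathbb R$, $K>0$ and

$$x'=Ku,\qquad\hat x'=K\big(\hat u+\mu\sin(\pi\hat w/\hat\delta)\big).$$

Equality of states is an $(\varepsilon,\mu)$-simulation in both directions, and $\beta(\cdot,1)$ and $\gamma^{int}$ can be taken arbitrarily small. Every input of $\hat S_{\hat M}$ has two successors at distance $2K\mu$, while $S_M$ is deterministic. Alternating bisimilarity therefore requires precision at least $K\mu$, and $K$ is arbitrary.

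**Example 5 (blocking).** Let $S_i=\hat S_i$ have the single state $0$, at which only $w=\varepsilon$ is admissible. Any two defined trajectories coincide. However, $\hat S_{\hat M}$ has a transition and $S_M$ has none, so they are not bisimilar at any precision.

**Example 6 (the gain condition in Theorem 6(a)).** Take $x'=2w$ with $X^0=\{\varepsilon\}$. Let $\hat S_i$ have the single state $0$, the single internal input $0$, and a loop. Replying with $w=0$ shows that $\{(0,\varepsilon),(0,0)\}$ is an alternating $(\varepsilon,\mu)$-simulation from $\hat S_i$ to $S_i$. The concrete network diverges while the abstract one stays at $0$, so $\hat S_{\hat M}\preccurlyeq_{\mathcal A}^{\eta,\mu}S_M$ fails for every $\eta$.

## 6. Conclusion

The compositional bisimulation theorem of Belamfedel Alaoui et al. (2022) does not hold with its stated constants. For $\delta$-ISS control systems with everywhere defined dynamics, a corrected theorem follows by enlarging each local relation by a fixed radius and checking one transition. It gives precision $2\varepsilon$ under a stronger gain inequality and, in the convex case, precision $3\varepsilon$ under the original one. A linear loop shows that both results are sharp for exact composition. The same relation gives alternating bisimilarity when each local bisimulation is a single relation and the gains satisfy (6).
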